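\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathbf{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\pos}{\mathtt{pos}}
\newcommand{\Rips}{\mathtt{Rips}}
\newcommand{\defstop}{\hfill$\square$}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\gap}{gap}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{Snapshots of Random, Finitely Dependent Sensors Determine the Large-Scale Shape of the State Space}
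\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universal memory architecture of Guralnik and Koditschek records how often each pair of binary sensors fires together. Its topological guarantee concerns a complex built from all the sensory equivalence classes, which this memory does not store. We show that for random sensors the pairwise record is enough.

Let the state space be a compact geodesic space of volume $V$ with bounded local geometry. Let the $n$ sensors be independent copies of a random subset that behaves independently on regions more than unit distance apart. Their fields are unknown to the agent and need not be convex or connected. With high probability, a graph quasi-isometric to the state space, with constants independent of $V$, is
(1) determined by the pairwise frequencies when $n\geq CV$, for sensors that rarely change on small balls and have firing probabilities bounded away from $0$ and $1$;
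(2) computable from these frequencies in randomized polynomial time when $n\geq CV^4\log V$, for the same sensors;
(3) determined by one bit per pair with $n=O(\sqrt V\log V)$, for sensors that are unions of balls of a fixed radius and fire at a suitable rate of order $V^{-1/2}$.

The graph provides a navigation signal with no traps above a constant scale. It also determines the homotopy type, if the state space is a polyhedron of bounded dimension that is locally contractible up to a sufficiently large constant radius. For that task, the memory used in (3) is within a factor $O(\log V)$ of the least possible.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Guralnik and Koditschek \cite{GK} proposed a memory for an agent that has $n$ binary sensors and no prior knowledge of its state space $\X$. The memory, called a \emph{snapshot}, holds the frequency of joint activation of every pair of sensors. Small frequencies are read as implications, and the implications are dual to a CAT(0) cubical complex in which the agent plans greedily.

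Two central properties of this architecture are its quadratic size and its ability, in principle, to recover the homotopy type of $\X$. They refer to different objects. The complex encoded in memory is always contractible. The homotopy type is carried, under a nerve-type hypothesis, by the \emph{punctured} subcomplex spanned by the observations that actually occur, and the snapshot keeps no list of these. The planning failures exhibited in \cite{GK} come from the difference between the two complexes. The sequel \cite{GK2} also uses contractible models.

This leaves the question of whether the shape of $\X$ is present in the snapshot at all. For arbitrary sensors it is not. Split $\{0,1\}^4$ into the vectors of odd weight, those of weight two, and the two constant vectors. Give these classes the masses $(\frac12,\frac12,0)$ or $(\frac16,\frac34,\frac1{12})$, spread uniformly within each class. In both cases every sensor has frequency $\frac12$ and every pair has frequency $\frac5{24}$. The first punctured complex is a $2$-sphere and the second is a solid cube.

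\subsection{Contribution}
We answer the question affirmatively for two broad classes of random sensors. The state space has bounded local geometry and volume $V$. The sensors are independent and identically distributed, and each behaves independently on regions more than unit distance apart. The precise hypotheses are in section \ref{sec:model}. With high probability:
\begin{itemize}
\item[{\bf(i)}] {\bf Sufficiency of the Snapshot. } Suppose the sensors are \emph{dense}: their firing probabilities stay away from $0$ and $1$, and they rarely change on small balls. Then the snapshot of $O(V)$ sensors determines a graph quasi-isometric to $\X$, and locates every observation in it. The constants do not depend on $V$. We call such a graph a \emph{chart}.
\item[{\bf(ii)}] {\bf Efficient Recovery. } With $O(V^4\log V)$ dense sensors, a chart can be computed in randomized polynomial time. Here and in (i), an inverse-polynomial approximation of the snapshot suffices.
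\item[{\bf(iii)}] {\bf Nearly Quadratic Capacity. } For suitably \emph{sparse} sensors whose fields are unions of balls of a fixed radius, $O(\sqrt V\log V)$ sensors and one bit per pair determine a chart. Its vertices form a metric sphere in a cubical model space of the kind used in \cite{GK}.
\item[{\bf(iv)}] {\bf Topology and Control. } A chart gives, for every target, a navigation signal with no traps above a constant scale. It determines the homotopy type if $\X$ is a polyhedron of bounded dimension that is locally contractible up to a large enough constant radius. Any memory that determines the homotopy type of all such spaces needs $\Omega(V\log V)$ bits, while (iii) uses $O(V\log^2V)$.
\end{itemize}

The idea behind (i) is as follows. The snapshot defines an ellipsoid, made of the superpositions of observations with coefficients of bounded $L^2$ norm. A superposition that draws substantially on two distant places is a sum of independent terms, so it cannot be nearly Boolean. Every non-trivial Boolean vector near the ellipsoid therefore belongs to one place, whether or not it is a true observation. Correlations between these vectors show which places are neighbors.

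\subsection{Overview and Related Literature}
\subsubsection{Topology from Co-activation}
Curto and Itskov \cite{CI} recover topology from the nerve of convex place fields. Clique topology \cite{GPCI} and reconstruction from random geometric graphs \cite{HJM} use pairwise data, in geometric models where each unit corresponds to one location. A sensor of ours has no single location: a dense one covers a constant fraction of $\X$. Place cells in large arenas likewise have several fields \cite{Harland}.

\subsubsection{Associative Memory}
The one-bit record in (iii) is the rule of Willshaw, Buneman and Longuet-Higgins \cite{Willshaw}, whose nearly quadratic capacity for independent patterns is classical. Our lemma on its cliques is akin to results on random intersection graphs \cite{NRS}. Networks storing many maps, or one large map with multiple fields per cell, are analyzed in \cite{BT,HZ}. There the geometry is given and the issue is the stability of activity patterns. Here the geometry is the unknown.

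\subsubsection{Decomposing a Correlation Matrix}
The closest identifiability result we know is that of Kueng and Tropp \cite{KT}. They decompose an exactly known matrix into $O(\sqrt n)$ binary components satisfying a linear independence condition. Our matrix is known only approximately, its components are strongly correlated and indexed by a continuum, and the aim is to recover the index space.

We borrow several tools. The fact that a nearly Boolean sum of independent variables is dominated by one term is due to Friedgut, Kalai and Naor \cite{FKN}, with general summands treated in \cite{JOW,RS}. We extend it to finitely dependent fields by ball growing \cite{Awerbuch} and Stein's method \cite{Ross}. Fourth cumulants are standard in independent component analysis \cite{Comon}, and the use of residual dependence to define a topography appears in \cite{HHI}. Rounding a tensor by a Gaussian contraction follows \cite{MSS}. The passage from a chart to a homotopy type is a standard argument \cite{Petersen,CO}.

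\subsection{Organization of the Paper}
Section \ref{sec:model} describes the model and states the main theorem. Section \ref{sec:charts} constructs the charts of (i)--(iii), and section \ref{sec:control} proves (iv). Section \ref{sec:discussion} discusses the limits of the results. Appendix \ref{app:tools} lists the standard inequalities we use, and appendix \ref{app:proofs} contains the technical proofs.

\section{Snapshots of Random Sensors}\label{sec:model}
Fix $\Lambda\geq2$. It bounds the local complexity of both the space and the sensors. We write $C_\Lambda$ for constants depending only on $\Lambda$.

\subsection{Observation Model}
\subsubsection{State Spaces}
\begin{defn}[Regular State Space]
A \emph{regular state space} is a compact geodesic metric space $(\X,d)$ with a finite Borel measure $\mu$ whose closed balls satisfy
\[
\mu B(x,r)\geq(r/\Lambda)^\Lambda\quad(0<r\leq1),\qquad \mu B(x,5)\leq\Lambda .
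\]
Its \emph{volume} is $V=\mu(\X)$.\defstop
\end{defn}
The measure $\mu/V$ represents the long-run distribution of the agent's state. For suitable $\Lambda$, examples include connected graphs of bounded degree with unit edges. They also include connected closed Riemannian manifolds of fixed dimension, bounded curvature and injectivity radius at least $1$.

Choose a maximal set of points $z_1,\ldots,z_m$ at mutual distances greater than $1$. Partition $\X$ into non-empty Borel \emph{cells} $X_i\subseteq B(z_i,1)$. Two cells are \emph{adjacent} if the distance between them is at most $1$; in particular, a cell is adjacent to itself. Packing balls of radius $\frac12$ shows that $m\leq C_\Lambda V$, and that each cell is adjacent to at most $\Delta=\Delta(\Lambda)$ cells. Fix a coloring with $\Delta$ colors in which distinct adjacent cells have different colors. Since $\X$ is geodesic, a set of diameter $R$ meets at most $\Delta^{\lceil R\rceil}$ cells. Its volume is therefore bounded in terms of $R$ and $\Lambda$.

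\subsubsection{Sensors}
We identify a sensor with the closed set $a\subseteq\X$ on which it fires, and with the indicator function of that set. The sensorium $\Sigma$ consists of $n$ independent copies of a random closed set. Complementary sensors are left implicit. The \emph{observation} at $x$ is $O(x)=(a(x))_{a\in\Sigma}\in\{0,1\}^n$.

\begin{defn}[Sensor Laws]
The law of $a$ is \emph{local} if the restrictions of $a$ to any two sets at distance greater than $1$ are independent.

A local law is \emph{dense} if, for all $x\in\X$ and $0<r\leq1$,
\begin{gather*}
1/\Lambda\leq\PP(x\in a)\leq1-1/\Lambda,\\
\PP\big(a\text{ is not constant on }B(x,r)\big)\leq\Lambda r^{1/\Lambda}.
\end{gather*}

A local law is \emph{sparse with rate $p$} if $a$ is always a union of balls of radius $\varrho=1/\Lambda$ and, for all $x\in\X$,
\[
\PP\big(a\supseteq B(x,\varrho)\big)\geq p,\quad \PP\big(a\text{ meets }B(x,1)\big)\leq\Lambda p .
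\]
\end{defn}

Every regular state space carries laws of both kinds, after enlarging $\Lambda$. Take a union of balls centered at a Poisson process, with independent radii uniform in $[\frac14,\frac12]$. Intensity $\mu$ gives a dense law, and small multiples of $\mu$ give sparse laws.

\subsection{Snapshots and Charts}
\begin{defn}[Snapshot]
The \emph{exact snapshot} is the matrix $w_{ab}=\mu(a\cap b)/V$, for $a,b\in\Sigma$. An \emph{$\eta$-snapshot} is a positive semidefinite matrix $\hat w$ with $|\hat w_{ab}-w_{ab}|\leq\eta$ for all $a,b$.\defstop
\end{defn}
This matrix carries the same information as the edge weights of \cite{GK}. The normalized empirical snapshot $T^{-1}\sum_{t\leq T}O(x_t)O(x_t)^\top$ is positive semidefinite. Suppose $(x_t)$ is a stationary Markov chain with law $\mu/V$ and absolute spectral gap $\kappa$. Then Hoeffding's inequality for Markov chains \cite{FJS} makes it an $\eta$-snapshot, with probability $1-1/n$, after $T=O(\kappa^{-1}\eta^{-2}\log n)$ steps.

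\begin{defn}[Chart]
Let $K\geq1$ be an integer. A \emph{$K$-chart} of $\X$ is a finite graph $\Gamma$ with a map $\iota$ from $\X$ to its vertices, such that
\[
K^{-1}d(x,x')-K\leq d_\Gamma(\iota x,\iota x')\leq Kd(x,x')+K
\]
for all $x,x'$, and every vertex is within $K$ steps of $\iota(\X)$.

A memory \emph{determines} the chart if $\Gamma$ is obtained by a fixed rule from that memory and the parameters $\Lambda,V$, and $\iota x$ is obtained from these together with $O(x)$.\defstop
\end{defn}
The rule is given neither $\X$, nor the fields, nor their law. Multiplying $\mu$ by a bounded factor only changes $\Lambda$, so an estimate of $V$ within a constant factor is enough.

\begin{thm}[Reconstruction]\label{thm:main}
For each $\Lambda$ there is $K$ such that the following hold for every sufficiently large constant $C$. Let $\X$ be a regular state space of volume $V$. Each statement holds with probability tending to $1$ as $V\to\infty$, uniformly over spaces and sensor laws.
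\begin{itemize}
\item[(a)] If the law is dense and $n\geq CV$, then every $(CV)^{-1}$-snapshot determines a $K$-chart.
\item[(b)] If the law is dense and $n\geq CV^4\log V$, then a randomized algorithm computes a $K$-chart from a given $n^{-2}$-snapshot in time $n^C$.
\item[(c)] Let the law be sparse with rate $1/(C\sqrt V)$, and let $n=\lceil C^2\sqrt V\log V\rceil$. Consider any trajectory passing within $\varrho/4$ of every point of $\X$. The record of which pairs of sensors have fired together along it determines a $K$-chart.
\end{itemize}
\end{thm}
Running time is counted in real arithmetic, with Gaussian sampling and symmetric eigendecomposition as polynomial-time primitives. The phrase \emph{with high probability} will have the meaning it has in the theorem.

\begin{remark}
For a dense law, the four joint frequencies of two distinct sensors and their complements all have mean at least $\Lambda^{-2}$. Hoeffding's inequality on each color class shows that they exceed $\Lambda^{-2}/2$, except with probability exponentially small in $V$. Suppose $n$ is polynomial in $V$ and the learning thresholds are below $\Lambda^{-2}/2$. Then, with high probability, the architecture of \cite{GK} records no implications and its model space is the whole cube. Parts (a) and (b) recover $\X$ from the weights that it stores but does not use.
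\end{remark}

\section{From Snapshots to Charts}\label{sec:charts}
All three constructions will be checked against one criterion.

\begin{lemma}[Chart Criterion]\label{lem:criterion}
Let $\Gamma$ be a finite graph, let $\iota$ map $\X$ to its vertices, and let $\pos$ map its vertices to $\X$. Suppose that, for some $r,L>0$:
\begin{itemize}
\item[(G1)] $d(x,x')\leq r$ implies $d_\Gamma(\iota x,\iota x')\leq L$;
\item[(G2)] $d(\pos\,y,\pos\,y')\leq L$ for adjacent vertices $y,y'$;
\item[(G3)] $d(\pos\,\iota x,x)\leq L$ for all $x$;
\item[(G4)] every vertex is within $L$ steps of $\iota(\X)$.
\end{itemize}
Then $(\Gamma,\iota)$ is a $K$-chart, with $K$ depending only on $r$ and $L$.
\end{lemma}
\begin{proof}
Subdividing a geodesic and using (G1) gives $d_\Gamma(\iota x,\iota x')\leq L(d(x,x')/r+1)$. Conditions (G2) and (G3) give $d(x,x')\leq L\,d_\Gamma(\iota x,\iota x')+2L$.
\end{proof}

\subsection{Nearly Boolean Superpositions are Local}
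Let $H=L^2(\mu)$, with norm $\norm{\cdot}$. Write $u=a-\EE a$ for the centered sensor. Both $a$ and $u$ have norm at most $\sqrt V$. For a real number $t$, let $\gap(t)$ be its distance from $\{0,1\}$.

For any local law and any $f\in H$,
\begin{equation}\label{eq:moment}
\big(\EE\ip{u}{f}^4\big)^{1/4}\leq C_\Lambda\norm f .
\end{equation}
Indeed, $\ip u{f1_{X_i}}$ is centered and bounded by $\sqrt\Lambda\,\norm{f1_{X_i}}$. These variables are independent within a color class, so their sum over one class has fourth moment at most $3\Lambda^2\norm f^4$. Minkowski's inequality over the colors gives \eqref{eq:moment}.

\begin{prop}[Localization]\label{prop:local}
For $N\geq1$ and $0<\varepsilon\leq\frac1{20}$ there is $R=R(\Lambda,N,\varepsilon)$ with the following property. Suppose the law of $a$ is local, $\norm f\leq N$, and $\EE\gap(\ip af)^2\leq\varepsilon^2$. Then there is a Borel set $Q$ of diameter at most $R$, possibly empty, with
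\[
\big(\Var\ip a{f-f1_Q}\big)^{1/2}\leq11\sqrt\varepsilon .
\]
\end{prop}
\begin{proof} See appendix \ref{app:local}. \end{proof}
The radius does not depend on $V$, and the error depends on neither $V$ nor $N$. We will need both facts.

\subsection{Dense Sensors: Plausible Observations}\label{sec:dense}
For $y\in\RR^n$ put $|y|^2=\frac1n\sum_ay_a^2$. Distances in $\RR^n$ refer to this norm unless stated otherwise. Let $\cov$ and $\sd$ denote covariance and standard deviation over a uniformly chosen coordinate. Boolean vectors have $\sd(y)\leq\frac12$.

Define $A:H\to\RR^n$ by
\[
Af=\big(\ip af\big)_{a\in\Sigma}=\int f(x)\,O(x)\,d\mu(x),
\]
and let $\Ell$ be the image under $A$ of the unit ball. The Gram matrix of the sensors is $Vw$. Hence $\Ell$ is also the image of the Euclidean unit ball under $(Vw)^{1/2}$. Let $\hat\Ell$ be the image of that ball under $(V\hat w)^{1/2}$. For an $\eta$-snapshot, inequality (T4) of appendix \ref{app:tools} gives
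\begin{equation}\label{eq:sqrt}
\norm{(V\hat w)^{1/2}-(Vw)^{1/2}}_{op}\leq\sqrt{nV\eta}.
\end{equation}
The Hausdorff distance between $\Ell$ and $\hat\Ell$ is thus at most $\sqrt{V\eta}$.

Put $v=1/(8\Lambda)$, so that $\Var a(x)\geq4v$. For $0<\varepsilon\leq v/20$ set
\[
r_\varepsilon=\tfrac12\big(\varepsilon^2/(2\Lambda)\big)^\Lambda,\qquad N_\varepsilon=(\Lambda/r_\varepsilon)^{\Lambda/2}.
\]
A sensor is non-constant on a given ball of radius $2r_\varepsilon$ with probability at most $\varepsilon^2/2$. Let $f_{x,\varepsilon}$ be the indicator of $B(x,r_\varepsilon)$ divided by its volume, so $\norm{f_{x,\varepsilon}}\leq N_\varepsilon$.

Let $R_\varepsilon\geq1$ be a radius supplied by proposition \ref{prop:local} for $N_\varepsilon$ and $10\varepsilon$. An \emph{$\varepsilon$-patch} is a function of norm at most $N_\varepsilon$ that vanishes outside a specified set of diameter at most $R_\varepsilon$, called its \emph{carrier}. Each $f_{x,\varepsilon}$ is an $\varepsilon$-patch.

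\begin{prop}[Typical Dense Sensoria]\label{prop:typical}
Fix $0<\varepsilon\leq v/20$. Suppose the law is dense and $n/V$ exceeds a constant depending on $\Lambda$ and $\varepsilon$. With high probability, all of the following hold.
\begin{enumerate}
\item For every $x$ we have $\sd(O(x))^2\geq3v$ and $|O(x)-Af_{x,\varepsilon}|\leq\varepsilon$. Also $|O(x)-O(x')|\leq\varepsilon$ whenever $d(x,x')\leq r_\varepsilon$.
\item For every $y\in\{0,1\}^n$ within $5\varepsilon$ of $N_\varepsilon\Ell$ there is an $\varepsilon$-patch $g$ with $\sd(y-Ag)\leq50\sqrt\varepsilon$.
\item Any two $\varepsilon$-patches $g,g'$ with carriers at distance greater than $1$ satisfy $|\cov(Ag,Ag')|\leq\varepsilon$.
\end{enumerate}
\end{prop}
\begin{proof} See appendix \ref{app:typical}. \end{proof}

\begin{defn}[Plausible Vectors]
A vector $y\in\{0,1\}^n$ is \emph{$\varepsilon$-plausible} if $\sd(y)^2\geq2v$ and $y$ is within $4\varepsilon$ of $N_\varepsilon\hat\Ell$.\defstop
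\end{defn}

A plausible vector may be far from every true observation. We handle such vectors by testing at two precisions. The coarse test forces a definite correlation with some true observation. The fine test then makes all correlations between distant places smaller than that.

Let $\varepsilon_0=(v/25)^2$. Let $M_0\geq1$ bound the $L^1$ norms of all $\varepsilon_0$-patches. By Cauchy--Schwarz, $M_0$ can be chosen to depend only on $\Lambda$. Put
\[
c=v/(2M_0),\qquad \varepsilon_1=(c/250)^2 .
\]
Let $Z$ be the set of vectors that are both $\varepsilon_0$-plausible and $\varepsilon_1$-plausible.

\begin{prop}[Charts from Plausible Vectors]\label{prop:chart}
Suppose the conclusions of proposition \ref{prop:typical} hold for $\varepsilon_0$ and $\varepsilon_1$, and that $N_\varepsilon\sqrt{V\eta}\leq\varepsilon$ for both values. Then $Z$ contains every Boolean vector within $\varepsilon_1$ of an observation.

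Let $Z'\subseteq Z$ contain a vector within $\varepsilon_1$ of each observation. Join $y,y'\in Z'$ when $|\cov(y,y')|\geq c$, and let $\iota x$ be a member of $Z'$ nearest to $O(x)$. The result is a $K$-chart, with $K$ depending only on $\Lambda$.
\end{prop}
\begin{proof}
Let $\varepsilon\in\{\varepsilon_0,\varepsilon_1\}$. A Boolean vector within $\varepsilon_1$ of $O(x)$ is within $3\varepsilon$ of $N_\varepsilon\hat\Ell$. Its variance is at least $3v-\varepsilon_1^2\geq2v$. This proves the first assertion. Conversely, each $y\in Z$ is within $5\varepsilon$ of $N_\varepsilon\Ell$, so part 2 of proposition \ref{prop:typical} applies to it at both precisions.

At the coarse precision we obtain an $\varepsilon_0$-patch $g$ with
\[
\int g(x)\cov(y,O(x))\,d\mu=\cov(y,Ag)\geq2v-25\sqrt{\varepsilon_0}=v .
\]
Hence $|\cov(y,O(x))|\geq v/M_0=2c$ for some $x$. Replacing $O(x)$ by $\iota x$ changes this covariance by at most $\varepsilon_1/2$. This proves (G4).

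At the fine precision we obtain an $\varepsilon_1$-patch $g_y$ with $\sd(y-Ag_y)\leq c/5$. Its carrier is non-empty, because $\sd(y)>c/5$. Choose $\pos\,y$ in the carrier.

Suppose two Boolean vectors $y,y'$ are approximated in this way by $\varepsilon_1$-patches whose carriers are at distance greater than $1$. Part 3 gives
\begin{equation}\label{eq:far}
|\cov(y,y')|\leq\frac c{10}+\frac c5\Big(\frac12+\frac c5\Big)+\varepsilon_1<c .
\end{equation}
Adjacent vertices therefore have positions within $2R_{\varepsilon_1}+1$ of each other, which is (G2).

The vector $O(x)$ is approximated by the patch $f_{x,\varepsilon_1}$, and $\cov(\iota x,O(x))\geq2v-\varepsilon_1/2\geq c$. So \eqref{eq:far} also gives (G3).

Finally, $d(x,x')\leq r_{\varepsilon_1}$ implies $|\iota x-\iota x'|\leq3\varepsilon_1$. Then $\cov(\iota x,\iota x')\geq2v-3\varepsilon_1/2\geq c$, which gives (G1).
\end{proof}

Taking $Z'=Z$ proves theorem \ref{thm:main}(a).

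\subsection{Algorithm: Listing Places in Polynomial Time}\label{sec:alg}
Testing plausibility amounts to computing the distance from a point to an ellipsoid. Constant accuracy is enough, since the vectors we need are within $3\varepsilon$ and the test allows $4\varepsilon$. It remains to produce a short list of candidates.

Let $\hat a\in\RR^n$ be the column of $(V\hat w)^{1/2}$ indexed by $a$. In this subsection and in appendix \ref{app:trial}, these vectors carry the Euclidean inner product. Let $\hat\kappa_2,\hat\kappa_3,\hat\kappa_4$ be the cumulant tensors of the uniform distribution on them, and write $\hat S=\hat\kappa_2$. For a matrix $P$ and a vector $h$, define the symmetric matrix
\[
\hat T(P,h)=\hat\kappa_4(P,\cdot,\cdot)+\hat\kappa_3(h,\cdot,\cdot),
\]
where $P$ is contracted with two indices and $h$ with one. Put $\alpha=\varepsilon_1/16$ and $\lambda=(\alpha/N_\alpha)^2$. One \emph{trial} consists of the following steps.
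\begin{enumerate}
\item Draw $P$ and $h$ with independent standard Gaussian entries.
\item Find a unit eigenvector $e$ for the least eigenvalue of $\hat T(P,h)$.
\item Sort the sensors by the value of $\ip{\hat a}{(\hat S+\lambda I)^{-1}e}$.
\item Output the indicator vectors of all initial and final segments of this order.
\end{enumerate}

The reason this works is that sensors satisfy $a(x)^2=a(x)$. For each $x$, this identity provides a direction in which $\hat T$ is nearly of rank one. A Gaussian vector has a large enough component in that direction with inverse-polynomial probability.

\begin{prop}[Success of One Trial]\label{prop:trial}
Under the hypotheses of theorem \ref{thm:main}(b), the following holds with high probability over the sensors. For every $n^{-2}$-snapshot and every $x\in\X$, one trial outputs a vector within $\varepsilon_1$ of $O(x)$ with probability at least $n^{-C_\Lambda}$.
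\end{prop}
\begin{proof} See appendix \ref{app:trial}. \end{proof}

Run $\lceil n^{C_\Lambda+2}\rceil$ trials, and let $Z'$ consist of the outputs that pass both plausibility tests. There are at most $2^n$ distinct observations, so the probability of missing one is at most $2^ne^{-n^2}$. Proposition \ref{prop:chart} now proves theorem \ref{thm:main}(b).

\subsection{Sparse Sensors: a Sphere in the Model Space}\label{sec:sparse}
Assume the hypotheses of theorem \ref{thm:main}(c), and let $p$ be the rate. Put $s=\lfloor np/2\rfloor$, which is asymptotic to $\frac C2\log V$. A \emph{clique} is a set of sensors any two of which have fired together.

Consider the poc set generated by the relations $a<b^\ast$ for the pairs that have never fired together. The vertices of its dual cubing, viewed as sets of active sensors, are exactly the cliques. Those of size $s$ form the sphere of radius $s$ about the vertex at which no sensor fires.

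Choose a maximal set $Y\subseteq\X$ with mutual distances greater than $\varrho/4$. Let $\nu=\nu(\Lambda)\geq1$ bound the number of its points within distance $1$ of a cell. Put
\[
\theta=\frac1{12\Delta},\quad c'=\frac\theta\nu,\quad \tau=\frac{c'}{24\Delta},\quad M=\frac{4\Delta}\tau .
\]

\begin{lemma}[Cliques are Local]\label{lem:cliques}
With high probability:
\begin{enumerate}
\item each ball $B(z,\varrho)$, $z\in Y$, lies in at least $s$ sensors;
\item at most five sensors meet both of two non-adjacent cells;
\item for every set $J$ of $s$ pairwise intersecting sensors, some cell is met by at least $\theta s$ members of $J$;
\item for every such $J$, there is a union $Q_J$ of at most $M$ cells, connected under adjacency, that is met by at least $(1-c'/3)s$ members of $J$.
\end{enumerate}
\end{lemma}
\begin{proof} See appendix \ref{app:cliques}. \end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}(c)]
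Let the vertices of $\Gamma$ be the cliques of size $s$. Join two of them when they share at least $c's$ sensors.

For $z\in Y$, let $I_z$ be the set of sensors containing $B(z,\varrho/4)$. It is a clique, because the trajectory visits that ball. Every $x$ is within $\varrho/4$ of some $z\in Y$. The sensors containing $B(z,\varrho)$ lie in $I_z$ and fire at $x$. By part 1 of the lemma, we may let $\iota x$ be the lexicographically first clique of size $s$ among the sensors firing at $x$.

Say that a vertex $J$ is \emph{anchored} at $z$ if $|J\cap I_z|\geq c's$. A sensor meeting a cell contains a $\varrho$-ball meeting that cell. It therefore lies in $I_z$ for some $z\in Y$ within distance $1$ of the cell. By part 3 and the choice of $\nu$, every vertex is anchored somewhere. The same argument, applied to the cell of $x$, anchors $\iota x$ within distance $3$ of $x$.

Suppose $J,J'$ are anchored at $z,z'$, with $d(z,z')\leq3\varrho/4$. The sensors containing $B(z,\varrho)$ lie in $I_z\cap I_{z'}$. Fix $\lceil c's\rceil$ of them. Choose an $s$-subset of $I_z$ containing these and $\lceil c's\rceil$ members of $J$. Choose an $s$-subset of $I_{z'}$ in the same way for $J'$. These give a path of length at most $3$ from $J$ to $J'$.

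Following a geodesic, we conclude that vertices anchored at arbitrary $z,z'$ are within $C_\Lambda(d(z,z')+1)$ steps. This proves (G1) and (G4).

Choose $\pos\,J\in Q_J$, and note that $Q_J$ has diameter at most $3M$. If $J,J'$ are adjacent, then at least $c's/3$ sensors meet both $Q_J$ and $Q_{J'}$. For large $V$ this exceeds $5M^2$. By part 2, the two sets contain adjacent cells, which proves (G2). Likewise, at least $(1-c'/3)s$ sensors meet both $Q_{\iota x}$ and the cell of $x$, which proves (G3).
\end{proof}

\section{Topology and Control with Charts}\label{sec:control}
Let $(\Gamma,\iota)$ be any $K$-chart of $\X$. For each vertex $y$ choose $\bar y\in\X$ with $d_\Gamma(y,\iota\bar y)\leq K$. Then
\[
d(\bar y,\bar y')\leq K\big(d_\Gamma(y,y')+3K\big),\qquad d(\overline{\iota x},x)\leq2K^2 .
\]

\subsection{Recovering the Homotopy Type}
Let $\Rips_t$ be the simplicial complex whose simplices are the vertex sets of $\Gamma$ of diameter at most $t$. Call $\X$ \emph{$(D,r_0)$-tame} if it is homeomorphic to a finite polyhedron of dimension at most $D$, and every ball of radius $r\leq r_0$ contracts within the concentric ball of radius $2r$.

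\begin{prop}[Topology from a Chart]\label{prop:topology}
Given $K$ and $D\geq1$, there are $t\geq2K$ and $r_0$ with the following property. If $\Gamma$ is a $K$-chart of a $(D,r_0)$-tame space $\X$, then
\[
H_j(\X)\cong\operatorname{im}\big(H_j(\Rips_{2K})\to H_j(\Rips_t)\big)\quad(j\leq D),
\]
and the same holds for $\pi_1$. Any two $(D,r_0)$-tame spaces with $K$-charts on the same graph are homotopy equivalent.
\end{prop}
\begin{proof}
Here \emph{bounded} means bounded in terms of $K$ and $D$. The radius $r_0$ is chosen last, larger than all the bounds that arise.

A map from the boundary of a cell into $\X$ with bounded image extends over the cell with bounded image. Induction over skeleta gives two consequences. First, a vertex map from a complex of dimension at most $D+1$ that is bounded on simplices has a continuous extension that is bounded on simplices. Second, two maps from a finite polyhedron of dimension at most $D$ into $\X$ at bounded distance are homotopic. For the latter, subdivide and extend over prisms.

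Triangulate $\X$ by simplices of diameter at most $1$. Applying $\iota$ to the vertices defines a simplicial map $\phi:\X\to\Rips_{2K}$. Extend $y\mapsto\bar y$ to a map $\psi$ on the $(D+1)$-skeleton of $\Rips_{2K}$. The map $\psi\phi$ is at bounded distance from the identity, hence homotopic to it.

Let $\sigma$ be a simplex of that skeleton. Its vertices, together with those of the simplices carrying $\phi\psi(\sigma)$, form a set of bounded diameter in $\Gamma$. Let $t\geq2K$ exceed this bound, and let $i:\Rips_{2K}\to\Rips_t$ be the inclusion. A straight-line homotopy gives $i\simeq i\phi\psi$ on the skeleton. Thus $i_\ast$ and $(i\phi)_\ast$ have the same image in degrees up to $D$.

Now extend $\psi$ over the $(D+1)$-skeleton of $\Rips_t$. This gives a left inverse to $(i\phi)_\ast$ and proves the first assertion.

For a second space $\X'$, construct $\phi',\psi'$ in the same way. The two composites of $\psi'\phi$ and $\psi\phi'$ are at bounded distance from the identities. These maps are therefore homotopy inverses.
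\end{proof}

\begin{cor}
Fix $D$, and suppose that $\X$ in theorem \ref{thm:main} is $(D,r_0)$-tame for a sufficiently large $r_0=r_0(\Lambda,D)$. In each of the three cases, with high probability the memory determines the homotopy type of $\X$. In case (b), the Betti numbers of $\X$ can be computed in randomized polynomial time.
\end{cor}
\begin{proof}
Apply proposition \ref{prop:topology}. In case (b), the $(D+1)$-skeleta of both complexes have polynomial size, and the ranks are found by linear algebra.
\end{proof}

\subsection{A Lower Bound on Memory}
\begin{prop}\label{prop:lower}
Fix a sufficiently large $\Lambda$ and any $r_0$. Consider a memory of $b$ bits from which the homotopy type of each regular $(4,r_0)$-tame state space of volume $V$ is recovered with probability at least $\frac12$. Then $b=\Omega(V\log V)$ as $V$ runs through the multiples of a certain constant.
\end{prop}
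\begin{proof}
Burger, Gelander, Lubotzky and Mozes \cite{BGLM} exhibit a closed hyperbolic $4$-manifold whose $k$-sheeted covers fall into $2^{\Omega(k\log k)}$ isometry classes. By Mostow rigidity, these are distinct homotopy types. Scale the base so that its curvature lies in $[-1,0)$ and its injectivity radius exceeds $\max(5,r_0)$. The covers are then tame, and regular for an absolute constant $\Lambda$. Their volume is proportional to $k$.

For any read-out rule, the success probabilities summed over distinct homotopy types total at most $2^b$. Hence $2^{b+1}\geq2^{\Omega(k\log k)}$.
\end{proof}
These manifolds carry the sparse Poisson laws of section \ref{sec:model}, again with an absolute $\Lambda$. The $O(V\log^2V)$ bits used in theorem \ref{thm:main}(c) are therefore optimal up to a factor $O(\log V)$, among all memory architectures.

\subsection{Closing the Loop}
The excitation-driven agents of \cite{GK} follow a distance signal supplied by the environment. A chart lets the agent generate such a signal from memory. Given the observation at a target $x^\ast$, define
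\[
\Phi(x)=d_\Gamma(\iota x,\iota x^\ast).
\]

\begin{prop}[No Large Traps]
If $\Phi(x)\leq K$, then $d(x,x^\ast)\leq2K^2$. Otherwise some $x'$ with $d(x,x')\leq4K^2$ has $\Phi(x')\leq\Phi(x)-1$.

Consequently, an agent able to search a ball of radius $4K^2$ comes within $2K^2$ of the target after at most $Kd(x,x^\ast)+K$ searches.
\end{prop}
\begin{proof}
The first assertion follows from the definition of a chart. For the second, let $y$ lie $K+1$ steps along a shortest path from $\iota x$ to $\iota x^\ast$, and take $x'=\bar y$. Then $\Phi(x')\leq\Phi(x)-1$. Also $d_\Gamma(\iota x,\iota x')\leq2K+1$, so $d(x,x')\leq K(3K+1)\leq4K^2$. The last assertion follows from $\Phi(x)\leq Kd(x,x^\ast)+K$.
\end{proof}
This proposition makes no assumption on the topology of $\X$.

\section{Discussion}\label{sec:discussion}
\subsection{Scope of the Guarantees}
An agent free to store whole observations could build a graph of landmarks directly. Theorem \ref{thm:main} shows that this is not needed in order to retain the geometry. A fixed Hebbian update, which never selects or compares observations, already retains it.

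The reconstruction is coarse. It says nothing about features smaller than a constant multiple of the dependence range, and our constants are large. Planning in a chart uses graph search and a bounded local search in $\X$. We make no claim that the propagation-based planner of \cite{GK} becomes complete.

\subsection{Open Problems}
The rules in parts (a) and (c) enumerate their vertices exhaustively. We do not know whether dense sensors can be decoded in polynomial time when $n=O(V)$. We also do not know the least $n$ at which their snapshot determines a chart.

\section{Conclusion}
For the dense and sparse random sensors considered here, a pairwise memory determines a regular state space up to a uniform quasi-isometry. It determines the homotopy type as well when the space is tame at a sufficiently large constant scale. In this setting the quadratic storage and the topological recovery sought in \cite{GK} hold for one and the same data structure.

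\begin{thebibliography}{99}
\bibitem{GK} D. P. Guralnik and D. E. Koditschek, ``Universal memory architectures for autonomous machines,'' arXiv:1502.06132, 2015.
\bibitem{GK2} D. P. Guralnik and D. E. Koditschek, ``Iterated belief revision under resource constraints: Logic as geometry,'' arXiv:1812.08313, 2018.
\bibitem{CI} C. Curto and V. Itskov, ``Cell groups reveal structure of stimulus space,'' \emph{PLoS Comput. Biol.}, vol. 4, 2008.
\bibitem{GPCI} C. Giusti, E. Pastalkova, C. Curto, and V. Itskov, ``Clique topology reveals intrinsic geometric structure in neural correlations,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 112, 2015.
\bibitem{HJM} H. Huang, P. Jiradilok, and E. Mossel, ``Reconstructing the geometry of random geometric graphs,'' arXiv:2402.09591, 2024.
\bibitem{Harland} B. Harland, M. Contreras, M. Souder, and J.-M. Fellous, ``Dorsal CA1 hippocampal place cells form a multi-scale representation of megaspace,'' \emph{Curr. Biol.}, vol. 31, 2021.
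\bibitem{Willshaw} D. J. Willshaw, O. P. Buneman, and H. C. Longuet-Higgins, ``Non-holographic associative memory,'' \emph{Nature}, vol. 222, 1969.
\bibitem{NRS} S. Nikoletseas, C. Raptopoulos, and P. G. Spirakis, ``Maximum cliques in graphs with small intersection number and random intersection graphs,'' in \emph{Proc. MFCS}, 2012.
\bibitem{BT} F. P. Battaglia and A. Treves, ``Attractor neural networks storing multiple space representations: A model for hippocampal place fields,'' \emph{Phys. Rev. E}, vol. 58, 1998.
\bibitem{HZ} K. R. Hedrick and K. Zhang, ``Megamap: Flexible representation of a large space embedded with nonspatial information by a hippocampal attractor network,'' \emph{J. Neurophysiol.}, vol. 116, 2016.
\bibitem{KT} R. Kueng and J. A. Tropp, ``Binary component decomposition. Part I: The positive-semidefinite case,'' arXiv:1907.13603, 2019.
\bibitem{FKN} E. Friedgut, G. Kalai, and A. Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol. 29, 2002.
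\bibitem{JOW} J. Jendrej, K. Oleszkiewicz, and J. O. Wojtaszczyk, ``On some extensions of the FKN theorem,'' \emph{Theory Comput.}, vol. 11, 2015.
\bibitem{RS} A. Rubinstein and M. Safra, ``Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input,'' arXiv:1512.09045, 2015.
\bibitem{Awerbuch} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, vol. 32, 1985.
\bibitem{Ross} N. Ross, ``Fundamentals of Stein's method,'' \emph{Probab. Surv.}, vol. 8, 2011.
\bibitem{Comon} P. Comon, ``Independent component analysis, a new concept?'' \emph{Signal Process.}, vol. 36, 1994.
\bibitem{HHI} A. Hyv\"arinen, P. O. Hoyer, and M. Inki, ``Topographic independent component analysis,'' \emph{Neural Comput.}, vol. 13, 2001.
\bibitem{MSS} T. Ma, J. Shi, and D. Steurer, ``Polynomial-time tensor decompositions with sum-of-squares,'' in \emph{Proc. FOCS}, 2016.
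\bibitem{Petersen} P. Petersen, ``A finiteness theorem for metric spaces,'' \emph{J. Differential Geom.}, vol. 31, 1990.
\bibitem{CO} F. Chazal and S. Y. Oudot, ``Towards persistence-based reconstruction in Euclidean spaces,'' in \emph{Proc. SoCG}, 2008.
\bibitem{FJS} J. Fan, B. Jiang, and Q. Sun, ``Hoeffding's inequality for general Markov chains and its applications to statistical learning,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{BGLM} M. Burger, T. Gelander, A. Lubotzky, and S. Mozes, ``Counting hyperbolic manifolds,'' \emph{Geom. Funct. Anal.}, vol. 12, 2002.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.
\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
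\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\end{thebibliography}

\appendices
\section{A Summary of Standard Inequalities}\label{app:tools}
Besides the scalar Chernoff and Hoeffding bounds, we use four facts. In the first two, $\xi_1,\ldots,\xi_n$ are independent copies of a vector $\xi$ in a separable Hilbert space, with $\norm\xi\leq L$. Both follow from symmetrization, contraction \cite{LT} and the bounded differences inequality \cite{McD}.

\smallskip\noindent{\bf(T1)} Let $\psi:\RR\to[-T,T]$ be $\ell$-Lipschitz. Except with probability $\exp(-nt^2/(2T^2))$,
\[
\sup_{\norm f\leq N}\Big|\frac1n\sum_i\psi(\ip{\xi_i}f)-\EE\psi(\ip\xi f)\Big|\leq\frac{4\ell NL}{\sqrt n}+t .
\]

\noindent{\bf(T2)} Except with probability $e^{-t^2/2}$, the mean of the $\xi_i$ is within $(1+t)L/\sqrt n$ of $\EE\xi$.

\smallskip\noindent{\bf(T3)} Let $M_j$ be symmetric $n\times n$ matrices, let $g_j$ be independent standard Gaussians, and put $\sigma^2=\norm{\sum_jM_j^2}_{op}$. Then $\PP(\norm{\sum_jg_jM_j}_{op}\geq t)\leq2n\exp(-t^2/(2\sigma^2))$ \cite{Tropp}.

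\smallskip\noindent{\bf(T4)} Positive semidefinite matrices satisfy $\norm{G_1^{1/2}-G_2^{1/2}}_{op}\leq\norm{G_1-G_2}_{op}^{1/2}$ \cite[Ch.~X]{Bhatia}.

\section{Proofs of Technical Results}\label{app:proofs}

\subsection{Proof of proposition \ref{prop:local}}\label{app:local}
We begin with a weak form of the results of \cite{FKN,JOW,RS}, which has a short proof.

\begin{lemma}\label{lem:fkn}
Let $Y_0,\ldots,Y_k$ be independent bounded variables with sum $F$. If $\EE\gap(F)^2\leq\varepsilon^2\leq1$, then $\Var(F-Y_j)\leq48\varepsilon$ for some $j$.
\end{lemma}
\begin{proof}
First let $F=U+U'$, with $U,U'$ independent. Take independent copies $U_1,U_2$ of $U$ and $U_1',U_2'$ of $U'$. Put $D=U_1-U_2$, $D'=U_1'-U_2'$ and $\delta=\max_{i,j}\gap(U_i+U_j')$. Then $\EE\delta^2\leq4\varepsilon^2$ and $|D|,|D'|\leq1+2\delta$.

If $\delta<\frac14$, the bits $b_{ij}$ nearest to $U_i+U_j'$ satisfy $b_{11}+b_{22}=b_{12}+b_{21}$. Such a matrix of bits has equal rows or equal columns, so $\min(|D|,|D'|)\leq2\delta$. In all cases, therefore,
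\[
\min(1,D^2)\min(1,D'^2)\leq16\delta^2 .
\]
The two factors are independent. One of them, say the first, has mean at most $8\varepsilon$. Since $D^2\leq2\min(1,D^2)+8\delta^2$, we get $\Var U=\frac12\EE D^2\leq24\varepsilon$.

In general, let $j$ be the first index with $\Var(Y_0+\cdots+Y_j)>24\varepsilon$. If there is none, any $j$ will do. The terms before $Y_j$ have total variance at most $24\varepsilon$. By the case of two summands, so do the terms after it.
\end{proof}

\subsubsection{Cutting the space into independent blocks}
Give cell $i$ the mass $m_i=\norm{f1_{X_i}}^2$. The total mass is at most $N^2$. Let $\omega\in(0,1)$ be small in terms of $\Lambda,N,\varepsilon$.

Initially all cells are available. While some available cell $i$ has $m_i>\omega^2$, proceed as follows. Let $\mathcal B_t$ be the set of available cells within $t$ steps of $i$ in the adjacency graph. Take the first $t$ for which the mass of $\mathcal B_{t+1}\setminus\mathcal B_t$ is at most $\omega$ times that of $\mathcal B_t$. Declare the union of $\mathcal B_t$ a \emph{block}, discard $\mathcal B_{t+1}\setminus\mathcal B_t$, and make all of $\mathcal B_{t+1}$ unavailable.

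Since $\omega^2(1+\omega)^t\leq N^2$, the resulting blocks $Q_1,\ldots,Q_k$ have diameter at most some $R=R(\omega,N)$. The cells still available at the end form a set $Q_0$, and each has mass at most $\omega^2$.

No cell of one $Q_j$ is adjacent to a cell of another. The variables $Y_j=\ip a{f1_{Q_j}}$ are therefore independent. The discarded cells have total mass at most $\omega N^2$. By \eqref{eq:moment}, their contribution to $\ip af$ has standard deviation at most $\varepsilon$ when $\omega$ is small. Add the mean of that contribution to $Y_0$. Then $F=\sum_jY_j$ satisfies
\begin{equation}\label{eq:blocks}
\EE\gap(F)^2\leq4\varepsilon^2 .
\end{equation}

\subsubsection{The diffuse part is small}
Put $W=Y_0-\EE Y_0$ and $\sigma^2=\EE W^2$. Conditioning on the other blocks in \eqref{eq:blocks}, we find a number $b$ with $\EE\gap(W+b)^2\leq4\varepsilon^2$. Let $h(t)=\sin(2\pi(t+b))/(2\pi)$. Then
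\[
|h(t)|\leq\gap(t+b),\qquad h'(t)\geq1-2\pi^2\gap(t+b)^2 ,
\]
and $|h'|\leq1$, $|h''|\leq2\pi$.

Write $W=\sum_iW_i$ over the cells of $Q_0$, with $W_i=\ip u{f1_{X_i}}$. Let $U_i$ be the sum of those $W_j$ whose cells are adjacent to $i$. The variable $W_i$ is centered and independent of $W-U_i$. Taylor's formula gives
\begin{align*}
\EE\,Wh(W)&=\sum_i\EE\,W_i\big(h(W)-h(W-U_i)\big)\\
&=\EE\Big[h'(W)\sum_iW_iU_i\Big]+\mathrm{Rem},
\end{align*}
with $|\mathrm{Rem}|\leq\pi\sum_i\EE|W_i|U_i^2\leq C_\Lambda\omega N^2$.

The sum $\sum_iW_iU_i$ has mean $\sigma^2$. Two of its terms are independent when their indices are more than three steps apart. Its variance is thus at most $C_\Lambda\omega^2N^2$. For small $\omega$ we conclude that
\[
\big|\EE\,Wh(W)-\sigma^2\,\EE h'(W)\big|\leq\varepsilon^2 .
\]
Hence $(1-8\pi^2\varepsilon^2)\sigma^2\leq2\varepsilon\sigma+\varepsilon^2$. As $\varepsilon\leq\frac1{20}$, this forces $\sigma\leq3\varepsilon$.

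\subsubsection{One block dominates}
By \eqref{eq:blocks} and lemma \ref{lem:fkn}, some $j$ has $\Var(F-Y_j)\leq96\varepsilon$. Take $Q=Q_j$ if $j\geq1$, and $Q=\varnothing$ if $j=0$. In either case the standard deviation of $\ip a{f-f1_Q}$ is at most $\sqrt{96\varepsilon}+3\varepsilon+\varepsilon\leq11\sqrt\varepsilon$.\qed

\subsection{Proof of proposition \ref{prop:typical}}\label{app:typical}
We apply (T1), with $\xi=a$ or $\xi=u$ and $L=\sqrt V$, to finitely many functions $\psi$ depending only on $\Lambda$ and $\varepsilon$. When $n/V$ is large, all these estimates hold with high probability to any prescribed constant accuracy.

\subsubsection{Observations}
Take an $r_\varepsilon$-net of size $O(V)$. By Hoeffding's inequality, with high probability two things hold at every net point $z$. At most $\varepsilon^2n$ sensors are non-constant on $B(z,2r_\varepsilon)$, and the mean coordinate of $O(z)$ is within $v/2$ of $\PP(z\in a)$.

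Each ball $B(x,r_\varepsilon)$ lies in some $B(z,2r_\varepsilon)$, which gives both distance bounds in part 1. Since $\varepsilon^2\leq v/2$, the mean coordinate of $O(x)$ is within $v$ of $\PP(z\in a)$. This gives $\sd(O(x))^2\geq3v$.

\subsubsection{Boolean vectors near the ellipsoid}
Write $N=N_\varepsilon$. Suppose $|y-Af|\leq5\varepsilon$ and $\norm f\leq N$. Let $F=\ip af$, where $a$ is a fresh sensor.

Apply (T1) to $\min(\gap^2,T^2)$, for a constant $T\geq1$ chosen below. Its empirical mean is at most $25\varepsilon^2$, so
\[
\EE\min(\gap(F)^2,T^2)\leq50\varepsilon^2 .
\]
In particular $\PP(|F|\leq2)\geq\frac12$. Together with \eqref{eq:moment}, this gives $|\EE F|\leq C_\Lambda N$ and $\EE F^4\leq C_\Lambda N^4$, whatever the value of $T$. Therefore
\[
\EE\gap(F)^2\leq50\varepsilon^2+C_\Lambda N^4/T^2\leq100\varepsilon^2
\]
for large $T$. Proposition \ref{prop:local} gives an $\varepsilon$-patch $g=f1_Q$ with $\EE\ip u{f-g}^2\leq1210\varepsilon$.

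The $L^1$ norm of a patch is bounded in terms of $\Lambda$ and $\varepsilon$. So are the coordinates of $Ag$, and so is $b=\EE\ip a{f-g}$. Let $T'=T'(\Lambda,\varepsilon)$ bound the coordinates of $y-Ag-b\mathbf 1$. For each $a\in\Sigma$,
\begin{multline*}
|y_a-(Ag)_a-b|\leq|y_a-(Af)_a|\\
+\min\big(T',|(A(f-g))_a-b|\big).
\end{multline*}
The number $(A(f-g))_a-b$ is the inner product of the centered sensor with $f-g$. Apply (T1) to $\min(T'^2,t^2)$ and $\xi=u$. The last term above then has mean square at most $1211\varepsilon$. Hence $\sd(y-Ag)\leq5\varepsilon+35\sqrt\varepsilon\leq50\sqrt\varepsilon$.

\subsubsection{Distant patches}
For patches $g,g'$, the variables $\ip ag$, $\ip a{g'}$ and $\ip a{g+g'}$ are bounded in terms of $\Lambda$ and $\varepsilon$. Apply (T1), with radius $2N$, to truncations of $t$ and $t^2$ beyond that bound. By polarization, $\cov(Ag,Ag')$ is within $\varepsilon$ of the true covariance of $\ip ag$ and $\ip a{g'}$. The latter vanishes when the carriers are at distance greater than $1$.\qed

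\subsection{Proof of proposition \ref{prop:trial}}\label{app:trial}
We will choose $\beta\leq\alpha$ small in terms of $\Lambda$, and then $\gamma\leq1$ small in terms of $\Lambda$ and $\beta$. The constants $C_\Lambda$ in the estimates below do not depend on these choices. Assume part 1 of proposition \ref{prop:typical} for $\alpha$ and $\beta$.

\subsubsection{Estimating the cumulants}
The columns of $(Vw)^{1/2}$ have the same Gram matrix as the sensors. After adding an orthogonal summand to $H$ if necessary, we may identify Euclidean $\RR^n$ with a subspace of $H$ so that these columns are the sensors. By \eqref{eq:sqrt},
\begin{equation}\label{eq:columns}
\norm{\hat a-a}\leq\sqrt{V/n}.
\end{equation}

Let $\kappa_k\in H^{\otimes k}$ be the true cumulants of $a$. Define $S$ and $T$ from them as $\hat S$ and $\hat T$ were defined from the $\hat\kappa_k$. Tensors carry the Hilbert--Schmidt norm.

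We have $\norm{a^{\otimes k}}\leq V^{k/2}$. By (T2) and \eqref{eq:columns}, with high probability the $k$th moment tensor of the vectors $\hat a$ is within $O(V^{k/2}\sqrt{(\log V)/n})$ of $\EE a^{\otimes k}$, for $k\leq4$. Cumulants are fixed sums of tensor products of moments. Since $n\geq CV^4\log V$, taking $C$ large gives
\begin{equation}\label{eq:cumulants}
\norm{\hat\kappa_k-\kappa_k}\leq\gamma\qquad(k=2,3,4).
\end{equation}

The tensor $\kappa_k$ is the function giving the joint cumulant of $a(x_1),\ldots,a(x_k)$, which is bounded by an absolute constant. It vanishes if the points split into two groups at distance greater than $1$. So it vanishes unless they all lie within distance $3$ of each other. Cauchy--Schwarz gives $\norm{\kappa_k(g,\cdot,\ldots,\cdot)}\leq C_\Lambda\norm g$. With \eqref{eq:cumulants} we obtain
\begin{equation}\label{eq:flat}
\norm{\hat\kappa_4(g,\cdot,\cdot,\cdot)}^2+\norm{\hat\kappa_3(g,\cdot,\cdot)}^2\leq C_\Lambda\norm g^2 .
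\end{equation}

\subsubsection{A direction of rank one}
Fix $x$, and put
\begin{gather*}
p=\PP(x\in a),\quad f=f_{x,\alpha},\quad f'=f_{x,\beta},\\
F=\ip u{f'},\quad q=Sf'.
\end{gather*}
Then $|F|\leq1$ and $\EE(F-u(x))^2\leq\beta^2$. The analogous bounds hold for $f$. It follows that $\ip qf\geq4v-\alpha-\beta\geq v$, and so $\norm q\geq v/N_\alpha$.

Let $\zeta_x=(f'\otimes f',-(1-2p)f')$, whose norm is at most $2N_\beta^2$. The definition of cumulants gives
\[
T(\zeta_x)=\EE[D\,u\otimes u]-2\,q\otimes q,
\]
where $D=F^2-(1-2p)F-\EE F^2$. Because $a(x)$ is Boolean, this expression for $D$ vanishes when $F$ is replaced by $u(x)$. Thus $\EE D^2\leq25\beta^2$. By H\"older's inequality and \eqref{eq:moment}, the first term of $T(\zeta_x)$ has operator norm at most $C_\Lambda\beta$. Choosing $\gamma\leq\beta/N_\beta^2$, we get
\begin{equation}\label{eq:rankone}
\norm{\hat T(\zeta_x)+2\,q\otimes q}_{op}\leq C_\Lambda\beta .
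\end{equation}

\subsubsection{Gaussian rounding}
Let $\zeta'$ be the projection of $\zeta_x$ to $(\RR^n\otimes\RR^n)\oplus\RR^n$. Then $\hat T(\zeta')=\hat T(\zeta_x)$, and $\zeta'\neq0$ for small $\beta$. Write the Gaussian input of the trial as
\[
(P,h)=t\,\zeta'/\norm{\zeta'}+\zeta^\perp,
\]
where $t$ is a standard Gaussian independent of $\zeta^\perp$.

By \eqref{eq:flat}, the Gaussian series $\hat T(\zeta^\perp)$ has variance parameter at most $C_\Lambda$. By (T3), its norm is at most $C_\Lambda\sqrt{\log n}$ with probability at least $\frac12$. Independently, $t\geq2N_\beta^2\beta^{-1}\sqrt{\log n}$ with probability at least a fixed negative power of $n$.

When both events occur, \eqref{eq:rankone} shows that $(\norm{\zeta'}/t)\,\hat T(P,h)$ is within $C_\Lambda\beta$ of $-2\,q\otimes q$. For small $\beta$ its least eigenvalue is negative, so $e$ minimizes its quadratic form over the unit sphere of $H$. Comparing $e$ with $q/\norm q$ gives $\ip qe^2\geq\norm q^2-C_\Lambda\beta$. Put $e'=\ip qe\,e$. Using \eqref{eq:cumulants} once more,
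\[
\norm{e'-\hat Sf'}\leq C_\Lambda\sqrt\beta .
\]

\subsubsection{Recovering the observation}
Write $\hat Ag=(\ip{\hat a}g)_{a\in\Sigma}$, so that $\sd(\hat Ag)=\norm{\hat S^{1/2}g}$. By \eqref{eq:columns} and proposition \ref{prop:typical}, both $\hat Af$ and $\hat Af'$ are within $2\alpha$ of $O(x)$ when $C$ is large.

Put $G=(\hat S+\lambda I)^{-1}$ and $z=Ge'$. Then
\[
z-f'=G(e'-\hat Sf')-\lambda G(f'-f)-\lambda Gf .
\]
The operators $G$ and $\hat S$ commute, with $\norm{\hat S^{1/2}G}_{op}\leq\lambda^{-1/2}$ and $\norm{\lambda G}_{op}\leq1$. Hence
\[
\sd(\hat Az-\hat Af')\leq C_\Lambda\sqrt{\beta/\lambda}+4\alpha+\sqrt\lambda\,N_\alpha\leq6\alpha
\]
for small $\beta$. So $\sd(\hat Az-O(x))\leq8\alpha$.

Add a suitable constant to $\hat Az$ and round each coordinate to the nearer bit. The result is within $16\alpha=\varepsilon_1$ of $O(x)$. Since $z$ is a scalar multiple of $Ge$, this Boolean vector is among the outputs of the trial.\qed

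\subsection{Proof of lemma \ref{lem:cliques}}\label{app:cliques}
Recall that $p=1/(C\sqrt V)$ and $np\geq C\log V$, and that $m$ and $|Y|$ are at most $C_\Lambda V$.

By Chernoff's bound, part 1 fails with probability at most $|Y|e^{-np/8}$, which is $o(1)$ for large $C$. A sensor meets two given non-adjacent cells with probability at most $(\Lambda p)^2$. So part 2 fails with probability at most $m^2(n\Lambda^2p^2)^6=V^{-1+o(1)}$.

\subsubsection{Loads of the cells}
For a set $J$ of $s$ sensors, let $\ell_i$ be the number of its members meeting $X_i$. We claim that, with high probability, for every $J$ and within every color class,
\begin{equation}\label{eq:loads}
\sum_{i:\,\ell_i\geq3}\ell_i\leq4s,\qquad \#\{i:\ell_i=2\}\leq\tau s^2 .
\end{equation}

Fix $J$ and the color. The $\ell_i$ are independent, with $\PP(\ell_i=\ell)\leq(s\Lambda p)^\ell$ and $s\Lambda p=V^{-1/2+o(1)}$. Consequently
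\[
\EE\,V^{\frac17\ell_i1[\ell_i\geq3]}\leq1+V^{-15/14+o(1)} .
\]
The product of these expectations is at most $2$ for large $V$. By Markov's inequality, the first bound in \eqref{eq:loads} fails with probability at most $2V^{-4s/7}$.

The expected number of cells with $\ell_i=2$ is at most $m(s\Lambda p)^2\leq C_\Lambda s^2/C^2$. For large $C$ this is at most $\tau s^2/6$. By Chernoff's bound, the second inequality fails with probability at most $2^{-\tau s^2}$, which is at most $V^{-s}$ for large $C$.

There are at most $n^s=V^{(1/2+o(1))s}$ sets $J$. A union bound proves the claim.

\subsubsection{Counting intersecting pairs}
Suppose the members of $J$ intersect pairwise. Each of their $\binom s2$ pairs then meets a common cell. By \eqref{eq:loads}, for any $t\geq\tau$, the cells with $\ell_i<ts$ account for at most
\begin{equation}\label{eq:pairs}
\Delta\big(\tau s^2+4s\cdot ts/2\big)\leq3\Delta ts^2
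\end{equation}
of these pairs. For $t=\theta$ this is $s^2/4<\binom s2$, which proves part 3.

Call a cell \emph{heavy} if $\ell_i\geq\tau s$. By \eqref{eq:loads}, there are at most $M$ heavy cells once $\tau s\geq3$. Group them into components under adjacency, and let $J_k$ be the set of members of $J$ meeting the $k$th component. Part 2 gives $\sum_k|J_k|\leq s+5M^2$. Applying \eqref{eq:pairs} with $t=\tau$, we obtain
\[
\binom s2-3\Delta\tau s^2\leq\frac12\sum_k|J_k|^2\leq\frac{s+5M^2}2\,\max_k|J_k| .
\]
Thus $\max_k|J_k|\geq(1-c'/4-o(1))s$. For large $V$ this is at least $(1-c'/3)s$, which proves part 4.\qed

\end{document}
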